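# Auditing Fairness under Repeated Model Updates: An All-or-Nothing Law for Every Strategic Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployed models are revised many times, and each revision may react to earlier audit reports. An auditor can protect itself by drawing a fresh sample for every revision, or by drawing enough data for uniform convergence over the class of permitted updates. We ask for which classes it can do better than both.

We answer this question for deterministic auditors and for every class, up to a quadratic gap. The answer is the *jury dimension*, the value of a combinatorial game with no unknown distribution, no secret sample and no time horizon. It yields an all-or-nothing law. If $n$ samples withstand about $n\log n$ adaptive updates from a class, which barely beats fresh sampling, then $\tilde O(n^3)$ samples withstand $2^n$ of them. The law holds for statistical parity, prediction error, robust risk and arbitrary classes of statistical queries.

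Finally, we show that the law fails for auditors who draw fresh random coins. For an explicit class of classifiers, such an auditor handles $T$ updates with $O(\log^2T)$ samples, whereas every deterministic auditor needs $\Omega(T/\log^2T)$.

## 1 Introduction

Lenders, employers and hospitals retrain their models far more often than regulators can collect audit data. A fairness audit is therefore useful only if it survives updates. Ajarra and Basu (2026) describe the permitted updates by a *strategic class* $\mathcal F$ and ask how the complexity of $\mathcal F$ governs the cost of an audit. Their auditor acts once: it sees a sample and names the updates that preserve the audited property, the *prospect class*. They leave open the interactive setting, for which they call for a sequential complexity measure.

In that setting the owner submits $T$ updates and reads each report before choosing the next one. The reports leak the sample, and the owner can overfit to it. Fresh data for each update prevents this at a cost of about $T$ samples. Uniform convergence prevents it at a cost of about $\mathrm{VC}(\mathcal F)$ samples. Sometimes both are wasteful. The class of all classifiers on $d$ points has VC dimension $d$, yet an online learner audits it with $O(\log d\log T)$ samples. We ask:

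> **Q1:** *Which complexity measure of $\mathcal F$ determines the number of samples needed to audit $T$ adaptive updates?*

In the examples above, a sample of size $n$ lasts either for about $n$ updates or for vastly more. This suggests a second question.

> **Q2:** *Can a sample be only moderately reusable, or does a small advantage over fresh sampling always imply an exponential one?*

We concentrate on deterministic auditors, whose reports can be reproduced from the data on appeal. We then show that this restriction cannot be removed.

### 1.1 Related Work: Reusing an Audit Sample

Yan and Zhang (2022) and Godinot et al. (2024) study audits that remain valid after one later change of model. Repeated changes lead to adaptive data analysis (Dwork et al., 2015). For unrestricted queries, randomized mechanisms need $\tilde\Theta(\sqrt T)$ samples at constant accuracy (Bassily et al., 2016; Steinke and Ullman, 2015). Gribelyuk et al. (2026) sharpen the general upper bound by reweighting the sample. Cohen et al. (2026) show that deterministic mechanisms need about $T$ samples. To our knowledge, this quadratic gap was the largest known between the two kinds of mechanism.

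For restricted classes, several sufficient conditions for reuse are known. They include a small domain (Hardt and Rothblum, 2010), a small factorization norm (Nikolov and Tang, 2026) and sample compression (Littlestone and Warmuth, 1986; Cummings et al., 2016). We know of no earlier complexity measure that is also necessary for every class.

Our proofs use several earlier ideas. Cohen et al. (2026) shrink the set of samples consistent with past answers. In streaming, Stoeckl (2023) shrinks the set of random seeds until an algorithm becomes pseudo-deterministic, and Chakrabarti and Stoeckl (2024) separate fixed seeds from fresh coins. We turn this kind of attack into a construction of a better auditor. Replacing a weighted majority by a small panel follows Moran and Yehudayoff (2016). Our lower bounds combine the hybrids of Boneh and Shaw (1998) with the interactive tracing and one-time pads of Hardt and Ullman (2014) and Steinke and Ullman (2015). Our randomized auditor uses shifted rounding, as in Impagliazzo et al. (2022), and splits cells in the manner of Bun et al. (2017).

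### 1.2 Contributions

1. **Jury dimension.** We introduce a complexity measure $k$ of the strategic class. Up to logarithmic factors, the deterministic sample complexity at constant accuracy lies between $\min\{T,k\}$ and $\min\{T,k^2\}$ (Theorem 1). This answers **Q1** for deterministic auditors, with no assumption on $\mathcal F$.

2. **An all-or-nothing law.** A deterministic auditor that withstands about $n\log n$ updates with $n$ samples can be converted into one that withstands exponentially many (Corollary 2). This answers **Q2**. The new auditor is a compression scheme, so compression accounts for all deterministic reuse of a sample.

3. **The value of fresh coins.** We construct a class for which the law fails for randomized auditors. On this class, randomness reduces the sample complexity from nearly linear in $T$ to polylogarithmic (Theorem 5).

## 2 Preliminaries

Let $\mathcal X=\mathcal X_0\sqcup\mathcal X_1$ be split into two nonempty protected groups. A strategic class $\mathcal F$ is a set of functions from $\mathcal X$ to $[0,1]$. A *population* is a pair $\mathcal D=(\mathcal D_0,\mathcal D_1)$ of distributions on the two groups. We take them to be countably supported, which avoids questions of measurability.

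A *dataset of size $N$* is a pair $Z=(Z_0,Z_1)\in\mathcal X_0^N\times\mathcal X_1^N$. We also write $Z$ for the population formed by its two empirical distributions. A *sample* is a dataset whose points are drawn independently from $\mathcal D$. We write $\log$ for the logarithm in base two.

**Properties of ML models.** We consider properties
$$\mu(f,\mathcal D)=\phi(\mathbb E_{\mathcal D_0}f,\ \mathbb E_{\mathcal D_1}f),$$
where $\phi:[0,1]^2\to[0,1]$ satisfies $|\phi(a,b)-\phi(a',b')|\le|a-a'|+|b-b'|$.

*Statistical parity* is the case $\phi(a,b)=|a-b|$. The case $\phi(a,b)=a$ is an arbitrary *statistical query*. Identifying a model with its loss function, it covers *expected risk* and *robust risk*.

**Definition 1 (Sequential auditor).** An auditor holds a secret sample of size $n\ge1$. In rounds $t=1,\dots,T$, the owner hands over a model $f_t\in\mathcal F$ and the auditor publishes a report $a_t$. The owner may use the earlier reports, and knows $\mathcal D$ and the auditor's algorithm. The auditor is *$(\epsilon,\delta)$-accurate for $T$ updates* if, for every population and every owner,
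$$\mathbb P\Big[\max_{t\le T}|a_t-\mu(f_t,\mathcal D)|>\epsilon\Big]\le\delta .$$

By averaging, it suffices to consider deterministic owners. Neither party is computationally bounded. We write $n_{\rm det}(\mathcal F,T)$ and $n_{\rm rand}(\mathcal F,T)$ for the least sample sizes of deterministic and randomized auditors of statistical parity at $\epsilon=\delta=1/10$.

An accurate auditor also decides membership in the prospect class. Given an $\epsilon$-accurate estimate $a_0$ for the pre-audit model, it approves $f_t$ when $|a_t-a_0|\le3\epsilon$. It then approves every submitted update that moves the property by at most $\epsilon$, and none that moves it by more than $5\epsilon$.

## 3 Auditing with Juries

A report reveals little if many small parts of the dataset would each have produced exactly that report. Our complexity measure counts how often an owner can prevent such agreement.

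**Definition 2 (Jury).** A *juror of size $k$* for a dataset $Z$ consists of $k$ points of $Z_0$, $k$ points of $Z_1$ (ordered, with repetitions allowed) and a string of $k$ bits. A *jury* is a probability distribution $\pi$ on these jurors.

A *verdict rule* $V$ assigns a number $V(J,h,f)$ to a juror $J$, a finite list $h$ of models called the *docket*, and a model $f$. The rule does not depend on $Z$. The jury $\pi$ *settles $f$ at $h$* if some number $a$ satisfies
$$|a-\mu(f,Z)|\le\epsilon\qquad\text{and}\qquad\pi\{J:V(J,h,f)=a\}\ge2/3 .$$

**Definition 3 (Jury dimension).** The jury game on $Z$ starts with an empty docket. The auditor appoints a jury. The owner, who sees $Z$ and the jury, must name a model of $\mathcal F$ that is not settled. That model is appended to the docket, and the auditor appoints a new jury. The game ends when the owner cannot move.

The *jury dimension* $\mathrm{JD}_{\epsilon,N}(\mathcal F)$ is the least $k\ge1$ for which some verdict rule allows the auditor, using jurors of size $k$, to limit the owner to $k$ moves on every dataset of size $N$.

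One juror can hold the whole dataset, so $\mathrm{JD}_{\epsilon,N}\le N$. A winning strategy gives the following auditor.

> **Algorithm 1: Jury auditor**
>
> **Require:** a sample $Z$ of size $N$, a verdict rule and a winning strategy for the game on $Z$.
>
> 1. Let $h$ be empty and let $\pi$ be the first jury of the strategy.
> 2. For each update $f_t$:
>    - While $\pi$ does not settle $f_t$ at $h$, append $f_t$ to $h$ and let $\pi$ be the next jury.
>    - Publish the verdict $a_t$ on which $\pi$ settles $f_t$.

The body of the while loop runs at most $k$ times in total, however many updates arrive.

## 4 Auditing Statistical Parity

### 4.1 Deterministic Auditors

The results of this subsection hold for every property of Section 2.

**Theorem 1 (Quantitative characterization).** *There is a universal constant $C$ with the following property. Let $\mathcal F$ be any class, $\epsilon,\delta\in(0,1)$, $T\ge1$, $N\ge2$ and $k=\mathrm{JD}_{\epsilon,N}(\mathcal F)$.*

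*(i) Algorithm 1 is $(2\epsilon,\delta)$-accurate for $T$ updates whenever*
$$N\ge\frac C{\epsilon^2}\Big(k^2\log(2T)\log N+\log\frac1\delta\Big).$$

*(ii) If an auditor with $n$ samples and $r$ random bits is $(\epsilon,1/2)$-accurate for $T$ updates, then*
$$4n\log N+2r\ \ge\ \min\{T,k\}.$$

The two parts give a dichotomy at every $N$, up to logarithmic factors. If $k$ is below $\epsilon\sqrt N$, then $N$ samples suffice. Otherwise every deterministic auditor needs $\min\{T,\epsilon\sqrt N\}$ samples.

For (ii), we run the given auditor on all subsamples of $Z$ at once. A model on which most runs agree is answered, and the runs are then rewound. A model on which they disagree enters the docket and eliminates a third of them. The given auditor thus experiences only a short interaction. For (i), we show that a few jurors determine all reports. The proofs are in Appendix A.

**Corollary 2 (All or nothing).** *There is a universal constant $C'$ with the following property. Let $\Lambda=\log\big(4(n+r)\log(2T/\delta)/\epsilon\big)$. Suppose an auditor with $n$ samples and $r$ random bits is $(\epsilon,1/2)$-accurate for $C'(n\Lambda+r)$ updates from $\mathcal F$. Then some deterministic auditor is $(2\epsilon,\delta)$-accurate for $T$ updates from $\mathcal F$ with*
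$$\frac{C'}{\epsilon^2}\Big((n+r)^2\Lambda^3\log(2T)+\log\frac1\delta\Big)$$
*samples.*

The hypothesis depends on $T$ only through $\log\log T$. Taking $r=0$ and $T=2^n$ gives the statement in the abstract. Read in reverse, the corollary turns an attack of exponential length on large samples into an attack of nearly linear length on polynomially smaller ones.

### 4.2 Standard Strategic Classes

Uniform convergence and online learning both correspond to juries with a single juror.

**Proposition 3.** *For binary classes, $\mathrm{JD}_{\epsilon,N}(\mathcal F)=O\big((1+\mathrm{VC}(\mathcal F))/\epsilon^2\big)$. For finite domains, $\mathrm{JD}_{\epsilon,N}(\mathcal F)=O(\log|\mathcal X|/\epsilon^2)$.*

Neither condition is necessary. Appendix C.4 gives a class whose VC dimension and dual Littlestone dimension are at least $M$, while $n_{\rm det}=O(\log(MT)\log(2T))$.

**Theorem 4 (Expressive classes).** *(i) Every binary class of infinite VC dimension has $n_{\rm det}(\mathcal F,T)=\Omega(T/\log T)$.*

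*(ii) Let $\mathcal X_g=\{g\}\times\mathbb R^d$. Every class containing the linear classifiers on $\mathbb R^d$ has*
$$n_{\rm det}(\mathcal F,T)=\Omega\Big(\frac{\min\{T,\sqrt d/\log d\}}{\log d}\Big).$$

Fresh sampling uses $O(T\log T)$ samples, so it is nearly optimal in case (i). That case is essentially the theorem of Cohen et al. (2026), and we include it to show that it follows from Theorem 1. Case (ii) covers neural architectures that can express a linear classifier. The proof is in Appendix B.

### 4.3 Randomized Auditors

Noise lets a randomized auditor withstand nearly $n^2$ updates from any class. One might hope that the law returns if $n\log n$ is replaced by a larger polynomial. It does not.

**Theorem 5 (Fresh coins).** *For every sufficiently large $M$ there is a finite class $\mathcal F_M$ of binary classifiers such that:*

*(i) $n_{\rm rand}(\mathcal F_M,T)=O(\log^2M)$ for $T\le M/20$;*

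*(ii) $n_{\rm rand}(\mathcal F_M,M^9)>M/2$;*

*(iii) $n_{\rm det}(\mathcal F_M,T)=\Omega(\sqrt M/\log^2M)$ for $T\ge\sqrt M$.*

By (i), a sample of size $n$ lasts for $2^{\Omega(\sqrt n)}$ updates. By (ii), a polynomially longer horizon requires $2^{\Omega(\sqrt n)}$ samples. At $T=\lceil\sqrt M\rceil$, parts (i) and (iii) separate $O(\log^2T)$ from $\Omega(T/\log^2T)$.

In the construction, the sample points agree on each report up to a tiny error. A freshly shifted rounding grid almost always makes this agreement exact. The auditor may publish each shift after using it, so its coins need only be unpredictable. The proof is in Appendix C.

## 5 Discussion and Future Work

The jury dimension determines the cost of deterministic audits under adaptive updates for every strategic class, up to a quadratic gap and a factor of two in accuracy. It is defined by the existence of a scheme, as compression size is, and we give no shattering criterion for it. Three questions remain:

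1. Is the quadratic gap in Theorem 1 necessary?
2. Which measure governs randomized auditors? By Theorem 5, their performance at polynomial horizons does not determine it.
3. When can the conversion in Corollary 2 be made efficient? Ours enumerates all subsamples.

## A Proofs for Deterministic Auditors

We use three standard tools, Lemmas 9–11, which are stated and proved in Appendix D.

### A.1 Auditors Yield Juries (Theorem 1(ii))

Let $\mathcal A$ be the given auditor. We may assume $4n\log N+2r\le T$, and we must show that $k\le4n\log N+2r$.

**The verdict rule.** Let $V(J,h,f)$ be the last report of $\mathcal A$ on the sequence $h,f$. Here $\mathcal A$ uses as its sample the first $n$ points of each group of $J$, and as its coins the first $r$ bits of $J$.

Fix a dataset $Z$ of size $N$, and let $\Omega=[N]^{2n}\times\{0,1\}^r$. Each $\omega\in\Omega$ specifies a sample from $Z$ and a coin string. It therefore specifies a deterministic run of $\mathcal A$ and, after padding, a juror. Call a report on $f$ *wrong* if it differs from $\mu(f,Z)$ by more than $\epsilon$.

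**A potential.** Let $|h|\le T$, and let $W\subseteq\Omega$ be a set of runs that all give the same reports on $h$. Define $\mathrm{loss}(h,W)$ as the maximum, over owner strategies for the remaining $T-|h|$ rounds, of the number of runs in $W$ that give a wrong report in one of those rounds.

A uniform $\omega$ is a sample from the population $Z$ together with uniform coins. The accuracy of $\mathcal A$ on this population gives $\mathrm{loss}(\emptyset,\Omega)\le|\Omega|/2$.

Suppose $|h|<T$ and $f\in\mathcal F$. Partition $W$ into nonempty sets $W_a$ according to the report $a$ on $f$. An owner can submit $f$, observe $a$, and then play optimally for $(hf,W_a)$. Hence
$$\sum_a\mathrm{loss}(hf,W_a)\le\mathrm{loss}(h,W).\tag{1}$$
Submitting $f$ also shows that
$$|W_a|\le\mathrm{loss}(h,W)\quad\text{for every wrong }a.\tag{2}$$

**The strategy.** The auditor appoints the uniform jury on a nonempty set $W$ of runs that agree on $h$, starting from $W=\Omega$. It maintains
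$$\mathrm{loss}(h,W)\le|W|/2\qquad\text{and}\qquad|W|\le(2/3)^{|h|}|\Omega|.\tag{3}$$
Since $|W|\ge1$, these conditions imply
$$|h|\le\log_{3/2}|\Omega|<2\log|\Omega|=4n\log N+2r\le T.\tag{4}$$

Suppose the owner names an unsettled model $f$. If some $W_a$ had at least $2|W|/3$ elements, then by (2) and (3) the report $a$ would not be wrong, and $f$ would be settled. So every $W_a$ has fewer than $2|W|/3$ elements. By (1) and (3), some $W_a$ satisfies $\mathrm{loss}(hf,W_a)\le|W_a|/2$. The auditor replaces $W$ by this set, which restores (3).

Thus (4) holds throughout the game. The length of the docket, $n$ and $r$ are all at most $\lfloor4n\log N+2r\rfloor$, so $k$ is too. ∎

### A.2 Juries Yield Auditors (Theorem 1(i))

Algorithm 1 always satisfies $|a_t-\mu(f_t,Z)|\le\epsilon$. It remains to compare $\mu(f_t,Z)$ with $\mu(f_t,\mathcal D)$.

Fix a deterministic owner and consider the interaction on any dataset $Z$. At most $k+1$ juries are appointed. Each produces at most $T$ reports, and each report has weight at least $2/3$ in its jury. By Lemma 9, each jury has a panel of $L=\lceil18\ln(2T)\rceil$ jurors whose majority verdict equals every report of that jury.

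Describe the interaction by the rounds at which the docket grew, with multiplicity, and by the positions in $Z$ and the bit strings of all panel members. A description names at most $s$ positions in each group, and there are at most $2^b$ descriptions, where
$$s=k(k+1)L,\qquad b=k\log(T+1)+s\log(2N^2).$$

The description and the named points determine $f_1,\dots,f_T$. Indeed, suppose $a_1,\dots,a_{t-1}$ have been recovered. The owner's strategy gives $f_t$. The description says how many times to append $f_t$ to the docket, and hence which panel is current. The majority verdict of that panel is $a_t$.

Both $s$ and $b$ are $O(k^2\log(2T)\log N)$. For large $C$, Lemma 10 gives $|\mu(f_t,Z)-\mu(f_t,\mathcal D)|\le\epsilon$ for all $t$, with probability at least $1-\delta$. ∎

### A.3 Proof of Corollary 2

For a large constant $B$, put
$$N=\big\lceil B\epsilon^{-2}\big((n+r)^2\Lambda^3\log(2T)+\log(1/\delta)\big)\big\rceil .$$
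Then $N\le3B\,2^{5\Lambda}$, so $\log N\le B'\Lambda$ with $B'=5+\log(3B)$.

If $C'>4B'$, the given auditor is accurate for more than $4n\log N+2r$ updates. Theorem 1(ii) then gives $k\le4B'(n+r)\Lambda$, and so $k^2\log N\le16B'^3(n+r)^2\Lambda^3$. The condition of Theorem 1(i) holds once $B\ge16CB'^3$, which is true for large $B$. ∎

### A.4 Proof of Proposition 3

For a binary class of VC dimension $d$ and any distribution, some multiset of $O((1+d)/\epsilon^2)$ support points approximates the mean of every member within $\epsilon/2$ (Li et al., 2001). Apply this to $Z_0$ and $Z_1$. The resulting single juror settles every model by reporting its own empirical value.

For finite $\mathcal X$, run the learner of Lemma 11 on each group with $\gamma=\epsilon/2$, obtaining distributions $q_0,q_1$. The single juror's string records a group and a sign for each docket entry, so the verdict rule can replay both learners. The verdict is $\phi(\mathbb E_{q_0}f,\mathbb E_{q_1}f)$. If $f$ is unsettled, one learner errs by more than $\gamma$ and is updated. This happens $O(\log|\mathcal X|/\epsilon^2)$ times. ∎

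## B Proofs for Expressive Classes

### B.1 A Tracing Attack

Fix integers $M\ge2$ and $H\ge1$, and put $Q=MH$. For $\ell\in\{0,\dots,Q\}$ and $i\in[M]$, define the *level*
$$v_i(\ell)=\lfloor(\ell+i-1)/M\rfloor .$$
All entries of $v(0)$ are $0$, and all entries of $v(Q)$ are $H$. The entries of any $v(\ell)$ differ by at most one. The vectors $v(e-1)$ and $v(e)$ differ in exactly one coordinate, which we call $i(e)$. Put
$$T^*=\lceil200M^2Q^2\ln(20(M+1))\rceil,\qquad\lambda=\sqrt{2T^*\ln(20(M+1))}.$$

In the attack, $\mathcal D_0$ is uniform on $M$ randomly chosen points, called *users*, and $\mathcal D_1$ is a point mass. Let $S\subseteq[M]$ be the set of users in the auditor's sample. The owner keeps a score for each user, initially zero. The *active set* $A_t$ consists of the users whose score has not exceeded $\lambda$ before round $t$. In each round $t\le T^*$ the owner does the following.

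1. Draw $e_t\in[Q]$ and $s_t\in\{\pm1\}$ uniformly. Put $\ell_t=e_t$ if $s_t=1$, and $\ell_t=e_t-1$ otherwise.
2. Submit a model $f_t$, receive $a_t$, and put $b_t=\mathbb 1[a_t>1/4]$.
3. Add $s_tb_t$ to the score of user $i(e_t)$.

The models will be chosen to have two properties.

- **(P1)** The statistical parity of $f_t$ is $0$ if $\ell_t=0$, and is $|A_t|/M$ if $\ell_t=Q$.
- **(P2)** There is a filtration $(\mathcal G_t)$ in which $S$ is $\mathcal G_0$-measurable, $(e_t,s_t,b_t)$ is $\mathcal G_t$-measurable, and $(e_t,s_t)$ is independent of $\mathcal G_{t-1}$. Given $\mathcal G_{t-1}$, the probability that $b_t=1$ depends on $(e_t,s_t)$ only through the *visible levels* $(v_i(\ell_t))_{i\in S\cap A_t}$.

**Lemma 6.** *If (P1) and (P2) hold, an auditor with at most $M/2$ samples, randomized or not, is not $(1/5,1/2)$-accurate for $T^*$ updates.*

*Proof.* Let $E_t=1$ if $(\ell_t,b_t)$ is $(0,1)$ or $(Q,0)$, and let $E_t=0$ otherwise. Let $p_t(\ell)$ be the probability that $b_t=1$ given $\mathcal G_{t-1}$ and $\ell_t=\ell$. The first expectation below is a telescoping sum:
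$$\mathbb E[s_tb_t\mid\mathcal G_{t-1}]=\frac{p_t(Q)-p_t(0)}{2Q},\qquad\mathbb E[E_t\mid\mathcal G_{t-1}]=\frac{p_t(0)+1-p_t(Q)}{2Q}.$$
Hence $\sum_{u\le t}\big(s_ub_u+E_u-\frac1{2Q}\big)$ is a martingale.

If $i(e)\notin S\cap A_t$, then $p_t(e)=p_t(e-1)$ by (P2). Hence, for each user $i$, the process $\sum_{u\le t}s_ub_u\mathbb 1[i(e_u)=i,\ i\notin S\cap A_u]$ is also a martingale.

All increments lie in fixed intervals of length two. By the maximal Azuma–Hoeffding inequality, all $M+1$ martingales stay in $[-\lambda,\lambda]$ with probability at least $0.9$. Assume that they do.

Users outside $S$ then stay active, so $|A_t|\ge M/2$ for all $t$. A user in $S$ has score at most $\lambda+1$ on leaving the active set, and gains at most $\lambda$ afterwards. Every final score is therefore at most $2\lambda+1$. Since the scores sum to $\sum_ts_tb_t$,
$$\sum_tE_t\ge\frac{T^*}{2Q}-\lambda-M(2\lambda+1)\ge\frac{T^*}{2Q}-4M\lambda>0 .$$
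By (P1), some report has error at least $1/4$. By averaging, a fixed population and a deterministic owner achieve this with probability at least $0.9$. ∎

For $H\le M^2$ and large $M$, we have $T^*\le M^9$. The attack is slow, and Theorem 1 shortens it.

**Lemma 7.** *Let $M$ be large. Suppose no auditor for $\mathcal F$ with at most $M/2$ samples is $(1/5,1/2)$-accurate for $M^9$ updates. Then for all $T$,*
$$n_{\rm det}(\mathcal F,T)=\Omega\big(\min\{T,\sqrt M/\log M\}/\log M\big).$$

*Proof.* Take $N=\lfloor M/2\rfloor$, $\epsilon=1/10$ and $\delta=1/2$. The condition of Theorem 1(i) must fail at horizon $M^9$. Hence $\mathrm{JD}_{\epsilon,N}(\mathcal F)=\Omega(\sqrt M/\log M)$. Now apply Theorem 1(ii). ∎

### B.2 Proof of Theorem 4

**Part (ii).** Take $M=\lfloor d/2\rfloor$ and $H=1$. Split the first $2M$ coordinates into $M$ blocks of two. Draw independent uniform bits $u^i_t$ for $i\in[M]$ and $t\le T^*$. User $i$ is zero outside block $i$, and in that block equals $(1,\xi_i)$, where
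$$\xi_i=\sum_{t\le T^*}u^i_t2^{-t}+2^{-T^*-1}.$$
Let $\mathcal D_1$ be concentrated at the origin.

Put $\theta^i_t=\sum_{s<t}u^i_s2^{-s}+2^{-t}$. Then $\xi_i>\theta^i_t$ if $u^i_t=1$, and $\xi_i<\theta^i_t$ otherwise. The owner submits $f_t(x)=\mathbb 1[\langle w,x\rangle>0]$. Block $i$ of $w$ is zero for $i\notin A_t$. For $i\in A_t$ it is $\pm(-\theta^i_t,1)$, with the sign that gives user $i$ the label $v_i(\ell_t)$. This gives (P1).

Let $\mathcal G_t$ be generated by the sample, the auditor's coins, and all $e_s,s_s,u^i_s$ with $s\le t$. The model $f_t$ is determined by $\mathcal G_{t-1}$ and the bits $u^i_t\oplus v_i(\ell_t)$ for $i\in A_t$. For $i\notin S$, these bits are uniform and independent given $\mathcal G_{t-1},e_t,s_t$. This gives (P2). Lemmas 6 and 7 finish the proof.

**Part (i).** The class has infinite VC dimension on one of the groups, say $\mathcal X_0$. Fix $x_1\in\mathcal X_1$ and concentrate $\mathcal D_1$ there. A union of two classes of finite VC dimension has finite VC dimension. So for some label $y$, the models with $f(x_1)=y$ have infinite VC dimension on $\mathcal X_0$. Their statistical parity is $\mathbb E_{\mathcal D_0}|f-y|$.

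The attack of part (ii) uses only $M2^{T^*}$ possible user points. Identify these with a shattered set, and realize each labeling as $|f-y|$ for a fixed choice of $f$. Properties (P1) and (P2) are preserved, for every $M$. Apply Lemmas 6 and 7 with $M=T^3$. ∎

## C Proofs for Randomized Auditors

### C.1 Nested Classes

Let $\mathcal X_1$ be a single point, on which all models vanish. Statistical parity is then $\mathbb E_{\mathcal D_0}f$. Let $\mathcal X_0$ be finite, and give each of its points a *type* $\tau(x)\in[M]$.

Consider a finite rooted tree whose nodes $\sigma$ carry sets $B_\sigma\subseteq\mathcal X_0$, the root carrying $\mathcal X_0$. Each non-root node also carries a function $g_\sigma:\mathcal X_0\to[0,1]$ that vanishes outside $B_\sigma$, and the classifier
$$f_\sigma(x)=\mathbb 1[g_\sigma(x)\ge\tau(x)/M].$$
We call the class $\{f_\sigma\}$ *$(M,\eta)$-nested* if the following hold.

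- **(N1)** If $\sigma'$ is a proper descendant of a non-root node $\sigma$, then $B_{\sigma'}\subseteq B_\sigma$. On $B_{\sigma'}$, the function $g_\sigma$ depends only on the type and varies by at most $\eta$.
- **(N2)** If $\sigma$ and $\sigma'$ are incomparable in the tree, then $|B_\sigma\cap B_{\sigma'}|\le M$.

**Lemma 8.** *If $\mathcal F$ is $(M,\eta)$-nested, $M\ge2$ and $\eta MT\le1/20$, then $n_{\rm rand}(\mathcal F,T)=O(\log(MT)\log(2T))$. If $\eta=0$, the auditor is deterministic.*

*Proof.* The auditor represents each model by a fixed node, and repeats its earlier report if a node is resubmitted. Let $z$ be the empirical distribution of its $N$ points from group $0$. Put $\gamma=10^{-4}$.

The auditor keeps a list $\mathcal L$ of points. When $\sigma$ arrives, it appends in a fixed order the new points of $B_\sigma\cap B_{\sigma'}$, for every previously submitted $\sigma'$ incomparable with $\sigma$. The list depends only on the submitted nodes, and $|\mathcal L|\le MT^2$ by (N2).

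Call a type *heavy* if its $z$-mass exceeds $1/100$. Each heavy type forms a *piece* of $\mathcal X_0$, and the other types together form one more piece. There are at most $100$ pieces. For a piece $Y$, put $\eta_Y=0$ if $Y$ is a heavy type and $\eta_Y=\eta$ otherwise. In (N1), $g_\sigma$ varies by at most $\eta_Y$ on $B_{\sigma'}\cap Y$. The report is the sum over the pieces of estimates of $z(f_\sigma\mathbb 1_Y)$. Fix a piece $Y$.

**Step 1: Cells.** The auditor keeps a set $R$ of nodes and a partition of $Y$ into cells $(C_\beta)_{\beta\in R}$. Initially $R$ contains only the root. For a new node $\sigma$, let $\alpha$ be its deepest ancestor in $R$, and put $W=C_\alpha\setminus\mathcal L$. The round is *loud* if
$$z\{x\in W:g_\sigma(x)\notin I\}>\gamma\quad\text{for every closed interval }I\text{ of length }\eta_Y.\tag{5}$$

In a loud round, the estimate is $z(f_\sigma\mathbb 1_Y)$ rounded to a multiple of $\gamma$. The auditor adds $\sigma$ to $R$, sets $C_\sigma=C_\alpha\cap B_\sigma$, and removes this set from $C_\alpha$. By induction on the loud rounds,
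$$C_\beta\subseteq B_\beta,\qquad C_\beta\cap B_{\beta'}=\emptyset\ \text{ for every proper descendant }\beta'\in R\text{ of }\beta.\tag{6}$$

**Step 2: There are at most $5/\gamma$ loud rounds.** Taking $0\in I$ in (5) shows that the new cell $C_\sigma$ has mass above $\gamma$. Call the round *balanced* if the rest of $C_\alpha$ has mass above $\gamma/2$. The number of cells of mass above $\gamma/2$ never falls, and it rises in each balanced round. So at most $2/\gamma$ rounds are balanced.

Suppose the loud round of $\sigma$ is unbalanced, and the cell $C_\sigma$ is next split by $\sigma'$. Then $\sigma'$ is a proper descendant of $\sigma$. By (N1) and (5), the set $W$ from the round of $\sigma$ satisfies $z(W\setminus B_{\sigma'})>\gamma$. All but mass $\gamma/2$ of $W$ lies in $C_\sigma$, so $z(C_\sigma\setminus B_{\sigma'})>\gamma/2$. Thus the round of $\sigma'$ is balanced.

Each unbalanced round can therefore be charged to its own balanced round, or to its own final cell of mass above $\gamma$. There are at most $3/\gamma$ unbalanced rounds.

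**Step 3: Quiet rounds.** If the round is not loud, fix an interval $I$ that violates (5). If $\eta_Y=0$, let $\rho_t$ be the identity. Otherwise draw a fresh uniform shift $\xi_t\in[0,1/M)$, and let $\rho_t$ round down to the grid $\xi_t+\mathbb Z/M$.

If $z(W)\le3\gamma$, put $c=0$. Otherwise let $c$ be the constant value of $\rho_t$ on $I$. If $\rho_t$ is not constant on $I$, the auditor aborts and reports $0$ from then on. Only one piece can have $\eta_Y>0$, so the probability of ever aborting is at most $T\eta M\le1/20$.

Define $\tilde f(x)=\mathbb 1[c\ge\tau(x)/M]$ on $W$, and $\tilde f=f_\sigma\mathbb 1_Y$ elsewhere. If $z(W)\le3\gamma$, the two functions differ on mass at most $3\gamma$. Otherwise they can differ in only two places. The first is the set of points of $W$ with $g_\sigma\notin I$, which has mass at most $\gamma$. The second, present only when $\eta_Y>0$, is the single non-heavy type $i$ with $c<i/M<c+1/M$, if there is one.

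We now express $\tilde f$ as a function on a small set. Give each $x\in Y$ the *code* $(\beta,\tau(x),j)$, where $C_\beta$ is its cell and $j$ is its position in the final list, or $0$ if it is never listed. Points outside $Y$ share one further code. There are $O(M^2T^2)$ codes. If the current list has a $j$-th point, then $\tilde f(x)$ is the label of that point under $f_\sigma$. Otherwise $x\notin\mathcal L$, and there are four cases.

- If $\beta=\alpha$, the value depends only on $c$ and the type.
- If $\beta$ is a descendant of $\sigma$, the value depends only on $\beta$ and the type, by (6) and (N1).
- If $\beta$ is incomparable with $\sigma$, the value is $0$, because $B_\beta\cap B_\sigma\subseteq\mathcal L$.
- If $\beta$ is a proper ancestor of $\alpha$, the value is $0$, by (6) and $B_\sigma\subseteq B_\alpha$.

So $\tilde f=\psi\circ\mathrm{code}$, for a function $\psi$ that can be computed from the submitted nodes, the cells and $c$.

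The auditor runs the learner $q$ of Lemma 11 on the codes, restarting it after each loud round. It updates $q$ with $\psi$ until $|\mathbb E_q\psi-z(\tilde f)|\le\gamma$, and takes $\mathbb E_q\psi$ as its estimate. Between restarts, the law of the code under $z$ is one distribution, fixed in hindsight. By Lemma 11 and Step 2, there are $O(\log(MT))$ learner updates in total.

Summing over the pieces, every report before an abort is within $100\cdot4\gamma+1/100=1/20$ of $z(f_\sigma)$.

**Step 4: Replaying the interaction.** Fix the owner and all shifts, which are independent of the sample. The description records:

- the heavy types and the time of any abort;
- the loud rounds and their estimates;
- the rounds and signs of the learner updates;
- for each of the $O(1)$ sets $C$ that ever serve as a cell, the first round in which $z(C\setminus\mathcal L)\le3\gamma$.

This takes $O(\log(MT)\log(2T))$ bits. It remains to recover $c$ in the quiet rounds with $z(W)>3\gamma$.

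For a given cell, the sets $W$ in these rounds decrease over time. Let $W^*$ be the last one. In each such round, $\rho_t(g_\sigma(x))=c$ on all of $W^*$ except for mass at most $\gamma<z(W^*)/3$. By Lemma 9, a majority of $O(\log(2T))$ sample points from $W^*$ recovers $c$ in all these rounds. Add their positions to the description.

The description and the named points now determine every report, and hence every submitted model. Apply Lemma 10 with $\epsilon=\delta=1/20$. It holds with $N=O(\log(MT)\log(2T))$. The total error and the total failure probability are each at most $1/10$. ∎

### C.2 Construction of $\mathcal F_M$

Take $H=M^2$ and depth $D=T^*$. Identify $\mathbb Z_{H+1}$ with $\{0,\dots,H\}$. A point of $\mathcal X_0$ is a tuple
$$x=(i;\,u_1,y_1;\dots;u_D,y_D),\qquad i\in[M],\quad u_t\in\mathbb Z_{H+1},\quad y_t\in\mathbb K_t,$$
where $i$ is its type and each $\mathbb K_t$ is a finite field. Its *$t$-th tail* is
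$$\mathrm{tail}_t(x)=(i;\,u_t;\,u_{t+1},y_{t+1};\dots;u_D,y_D).$$

A *tag* is a triple $(A,o,\bar u)$ with $A\subseteq[M]$ and $o,\bar u\in\mathbb Z_{H+1}^M$. Choose $\mathbb K_D,\dots,\mathbb K_1$ in this order, so large that the $t$-th tails and the tags can each be injected into $\mathbb K_t$. We identify both with their images.

A node of depth $t\le D$ is a sequence $\sigma=(p_1,\dots,p_t)$, and its ancestors are its prefixes. Each $p_s$ is a polynomial over $\mathbb K_s$ of degree at most $M$ whose coefficient of degree $M$ is a tag $(A_s,o_s,\bar u_s)$. For $s\ge2$ we require that
$$\text{the residues }\ \bar u_{s,i}+o_{s-1,i}\in\{0,\dots,H\},\quad i\in A_s,\ \text{ differ by at most one.}\tag{7}$$
The set $B_\sigma$ consists of the points $x$ such that, for all $s\le t$,
$$i\in A_s,\qquad y_s=p_s(\mathrm{tail}_s(x)),\qquad u_{s-1}=\bar u_{s,i}\ \text{ if }s\ge2 .$$
On $B_\sigma$, put $g_\sigma(x)=\big((u_t+o_{t,i})\bmod(H+1)\big)/H$. Let $\mathcal F_M=\{f_\sigma\}$.

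**The class is $(M,1/H)$-nested.** On the set of a child of $\sigma$ we have $u_t=\bar u_{t+1,i}$ and $i\in A_{t+1}$. So (N1) follows from (7).

For (N2), let two incomparable nodes first differ at step $s$. The $s$-th tail of a common point is a root of the nonzero polynomial $p_s-p_s'$, so it has at most $M$ possible values. Within $B_\sigma$, this tail determines $y_s,u_{s-1},y_{s-1},\dots,y_1$ in turn, and hence the point.

Since $\eta M=1/M$, Lemma 8 proves Theorem 5(i).

### C.3 Proof of Theorem 5(ii) and (iii)

Let user $x^i$ have type $i$ and independent uniform coordinates $u^i_t,y^i_t$. In round $t$ of the tracing attack, the owner extends the previous node by one polynomial $p_t$. Its tag consists of:

- the active set $A_t$;
- the offsets $o_{t,i}=v_i(\ell_t)-u^i_t$ for $i\in A_t$, and $o_{t,i}=0$ otherwise;
- the values $\bar u_{t,i}=u^i_{t-1}$, with $\bar u_1=0$.

The other $M$ coefficients are determined by requiring $p_t(\mathrm{tail}_t(x^i))=y^i_t$ for all $i\in[M]$. These $M$ tails are distinct because their types are.

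Condition (7) holds because $A_t\subseteq A_{t-1}$ and the residues in question are the levels $v_i(\ell_{t-1})$. At the submitted node $\sigma_t$, active users have $g_{\sigma_t}(x^i)=v_i(\ell_t)/H$ and inactive users have value $0$. This gives (P1).

Let $\mathcal G_t$ be generated by the sample, the auditor's coins, and all $e_s,s_s,p_s,u^i_s$ with $s\le t$. We claim that, given $\mathcal G_t$, the coordinates $u^i_s,y^i_s$ with $s>t$ and $i\notin S$ are independent and uniform.

Assume this for $t-1$. Condition on $\mathcal G_{t-1}$, on $(e_t,s_t)$, and on the $t$-th tails of all users. The tag is then fixed, and the values $(y^i_t)_{i\notin S}$ are still uniform. By interpolation, $p_t$ is uniform among the polynomials that have this tag and take the required values at the tails of the *sampled* users. Given $\mathcal G_{t-1}$, this law depends only on the tag. The tag involves no coordinate with index above $t$, so the claim holds for $t$.

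Finally, given $\mathcal G_{t-1},e_t,s_t$, the offsets $o_{t,i}$ for $i\in A_t\setminus S$ are independent and uniform. The rest of the tag is determined by $\mathcal G_{t-1}$ and the visible levels. So the law of $p_t$, and hence of $b_t$, depends on $(e_t,s_t)$ only through the visible levels. This is (P2).

Lemma 6 now gives part (ii), and Lemma 7 gives part (iii). ∎

### C.4 Reuse Beyond VC and Littlestone Dimension

Keep the same tree and take $g_\sigma=\mathbb 1_{B_\sigma}$. The resulting class $\{\mathbb 1_{B_\sigma}\}$ is $(M,0)$-nested. By Lemma 8, it has $n_{\rm det}=O(\log(MT)\log(2T))$ for every $T$.

By interpolation and the choice of $A_1$, the nodes of depth one shatter any $M$ points of distinct types. So the VC dimension is at least $M$.

Now consider the nodes whose tags all equal $([M],0,0)$. Each has a nonempty set. Each one of depth less than $D$ has two such children with disjoint sets, given by polynomials that differ by a nonzero constant. This yields a complete binary tree of nested sets of depth $D\ge M$, which is a mistake tree for the dual class. ∎

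## D Useful Technical Results

**Lemma 9 (Panels).** *Suppose at most $T$ events each have probability at least $2/3$. Then there is a list of $L=\lceil18\ln(2T)\rceil$ outcomes such that each event contains more than half of the list.*

*Proof.* Draw $L$ outcomes independently. By Hoeffding's inequality, a given event contains at most half of them with probability at most $e^{-L/18}\le1/(2T)$. Take a union bound. ∎

**Lemma 10 (Compression).** *Fix at most $2^b$ descriptions, each naming at most $s$ positions in each group. Fix a decoder that maps a description and the points at its positions to $T$ models. Let $Z$ be a sample from $\mathcal D$ of size*
$$N\ge\max\big\{4s/\epsilon,\ 8\epsilon^{-2}(b+\ln(4T/\delta))\big\}.$$
*With probability at least $1-\delta$, every model $f$ decoded from $Z$ satisfies $|\mu(f,Z)-\mu(f,\mathcal D)|\le\epsilon$.*

*Proof.* Fix a description and one of its $T$ models, and condition on the named points. This fixes $f$. In group $g$, the named points contribute at most $s\le\epsilon N/4$ in absolute value to $\sum_{x\in Z_g}(f(x)-\mathbb E_{\mathcal D_g}f)$. By Hoeffding's inequality, the other points contribute more than $\epsilon N/4$ with probability at most $2e^{-\epsilon^2N/8}$.

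After a union bound over groups, models and descriptions, every group mean is accurate within $\epsilon/2$ with probability at least $1-\delta$. The Lipschitz condition on $\phi$ finishes the proof. ∎

**Lemma 11 (Multiplicative weights).** *Start with the uniform distribution $q$ on a finite set $U$. Given $\psi:U\to[0,1]$ and a sign $s$, update $q$ to $q'(u)\propto q(u)e^{\gamma s\psi(u)}$. If some fixed distribution $p$ satisfies $s(\mathbb E_p\psi-\mathbb E_q\psi)>\gamma$ at every update, then there are at most $2\gamma^{-2}\ln|U|$ updates.*

*Proof.* By Hoeffding's lemma,
$$\mathrm{KL}(p\|q')-\mathrm{KL}(p\|q)\le-\gamma s(\mathbb E_p\psi-\mathbb E_q\psi)+\gamma^2/8\le-\gamma^2/2 .$$
The divergence starts at no more than $\ln|U|$ and is never negative. ∎
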